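# A SHORT PROOF OF BAYES RISK CONSISTENCY IN LEARNING WITH A PROBABILISTIC TEACHER

Claude

*Autonomous unpublished manuscript*

**Abstract** - Greblicki's theorem on learning from randomly mislabelled observations is proved from first principles. A single inequality for the risk turns the case of square integral convergence into a case of pointwise convergence, and one passage to the limit then gives weak and strong consistency, for density and regression estimates alike. The estimates may be negative or nonintegrable, and the class densities are arbitrary.

Pattern recognition; Probabilistic teacher; Label noise; Bayes risk consistency; Density estimation; Regression estimation.

## 1. INTRODUCTION

We deal with classification into $M$ classes when the labels in the learning sequence are corrupted at random. Shanmugam and Breipohl$^{(13)}$ treated the nonparametric problem for nonoverlapping classes, and the general result is due to Greblicki.$^{(8)}$ Suppose that the matrix of the teacher's errors is known and nonsingular. Then any density or regression estimate that converges, almost everywhere or in the square integral sense, yields a procedure whose risk converges to the Bayes risk (his Theorems 3, 6, 8 and 9). His proof is a reduction to three earlier results: a theorem on pointwise consistent estimates,$^{(6)}$ a theorem of Wolverton and Wagner$^{(15)}$ on square integral convergence, and an argument for samples of random size.$^{(7)}$

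The shortest later treatment known to us bounds the excess risk by the $L_1$ error of the estimates; see Devroye and Györfi$^{(3)}$ and Devroye, Györfi and Lugosi.$^{(4)}$ Pointwise convergence is converted to $L_1$ convergence by Glick's$^{(5)}$ version of Scheffé's theorem. Square integral convergence needs another argument, with a partition of the space and the Cauchy-Schwarz inequality. Both conversions take the estimates to be probability densities. For noisy labels, Zhang, Lee and Agarwal$^{(17)}$ and Zhang and Agarwal$^{(16)}$ give bounds of the same kind for regression estimates that are probability vectors.

The full theorem does not follow in this way, because its hypotheses do not imply $L_1$ convergence. An error of $1/n$ on a set of measure $n$ tends to zero both uniformly and in $L_2$, yet has integral one. For the nearest neighbor density estimate the $L_1$ error is always infinite.

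The proof below covers the full theorem and uses none of the results just listed. Its main step is inequality (6), in which the $L_2$ norm of the error appears as a constant added to the pointwise error. A separate Wolverton-Wagner theorem is then unnecessary. Since the argument assumes nothing about the law of the data, we may also hold the teacher's labels fixed, and the sample sizes cease to be random.

Several ingredients are classical. The comparison of true and estimated discriminants in (5) goes back at least to Van Ryzin,$^{(14)}$ the inversion of the error matrix is taken from Greblicki,$^{(8)}$ and conditioning on labels is a common device. Dominated convergence for random functions appears in Glick,$^{(5)}$ and it is the usual way from pointwise consistency to consistency in risk; see Greblicki$^{(6)}$ and Pawlak, Pabian and Rzepka.$^{(11)}$ We claim none of these steps as new. The simplification is the reduction of the whole theorem, through (6), to one use of that argument.

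## 2. PRELIMINARIES

Let $\omega\in\{1,\dots,M\}$ be the class of an observation $X\in R^d$. Class $i$ has probability $p_i$ and density $f_i$ with respect to Lebesgue measure $\mu$. Put

$$g_i=p_if_i,\qquad f=\sum_i g_i .$$

A classification function $\psi$ errs with probability $R(\psi)=1-\int g_{\psi(x)}(x)\,d\mu(x)$. The least value $R_0$ is reached by maximizing $g_i(x)$ at each $x$, so

$$R(\psi)-R_0=\int\Big[\max_k g_k(x)-g_{\psi(x)}(x)\Big]d\mu(x). \tag{1}$$

The teacher's label $\Theta$ is conditionally independent of $X$ given $\omega$. The matrix $P$ with entries $p_{ij}=\Pr\{\Theta=i\mid\omega=j\}$ is known and has an inverse $Q=[q_{ij}]$. The joint density of $(\Theta,X)$ at $(j,x)$ is $g_j^t(x)=\sum_i p_{ji}g_i(x)$, and therefore

$$g_k-g_i=\sum_j(q_{kj}-q_{ij})\,g_j^t\qquad\text{for all } i,k. \tag{2}$$

We observe independent copies $(\Theta_1,X_1),(\Theta_2,X_2),\dots$ of $(\Theta,X)$. A procedure is a sequence $\{\psi_n\}$ of classification functions, the $n$th computed from the first $n$ pairs. Procedures and estimates are jointly Borel in $x$ and the data. Estimates are real valued, and their dependence on $n$ is not displayed. We write $\|h\|=(\int h^2d\mu)^{1/2}$, allowing the value $\infty$.

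An arrow between random quantities may be read as convergence in probability throughout (the *weak* case) or as almost sure convergence throughout (the *strong* case). Each theorem is asserted in both readings.

**Definition**

A procedure is Bayes risk consistent if $R(\psi_n)\to R_0$.

## 3. CONSISTENCY OF PROCEDURES BASED ON DENSITY ESTIMATES

All the procedures to be studied have the following form. For some random functions $\hat g_1^t,\dots,\hat g_M^t$ and almost every $x$,

$$\psi_n(x)\ \text{ is a class } i \text{ maximizing }\ \sum_j q_{ij}\,\hat g_j^t(x), \tag{3}$$

with ties broken arbitrarily. In the first theorem the data may have any probability law, while $R$ remains the fixed functional defined above.

**Theorem 1**

Let $\{\psi_n\}$ satisfy (3), and let

$$\sum_j|\hat g_j^t-g_j^t|\le a_n+b_n, \tag{4}$$

where $a_n,b_n\ge0$ are jointly measurable random functions. If $a_n(x)\to0$ at almost every $x$ and $\|b_n\|\to0$, then $R(\psi_n)\to R_0$.

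*Proof.* Put $c=2\max|q_{ij}|$. At a point $x$ where (3) holds, let $i=\psi_n(x)$ and let $k$ maximize $g_k(x)$. Then $\sum_j(q_{kj}-q_{ij})\hat g_j^t\le0$ at $x$, so by (2) and (4),

$$g_k-g_i\le\sum_j(q_{kj}-q_{ij})(g_j^t-\hat g_j^t)\le c\,(a_n+b_n). \tag{5}$$

Also $g_k-g_i\le f$. For any $\tau>0$ we have $b_n\le\tau+b_n^2/\tau$, as is seen by comparing $b_n$ with $\tau$. Hence

$$g_k-g_i\le\min\{f,\;c(a_n+\tau)\}+c\,b_n^2/\tau .$$

Take $\tau=\|b_n\|$ and integrate. By (1),

$$0\le R(\psi_n)-R_0\le\int\min\{f,\;c(a_n+\|b_n\|)\}\,d\mu+c\,\|b_n\|. \tag{6}$$

(If $\|b_n\|=0$, this follows directly from (5) and $g_k-g_i\le f$. If $\|b_n\|=\infty$, it is trivial.)

Call the integrand $u_n$. Then $0\le u_n\le f$ and $u_n(x)\to0$ at almost every $x$. At each such point the random variables $u_n(x)$ are bounded by the constant $f(x)$, so $Eu_n(x)$ tends to zero. By Tonelli's theorem and dominated convergence,

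$$\lim_n E\int u_n\,d\mu=\lim_n\int Eu_n\,d\mu=0. \tag{7}$$

With (6), this settles the weak case. In the strong case, (7) applies equally to $u_n^*=\sup_{m\ge n}u_m$. The integrals $\int u_n^*d\mu$ decrease and their means tend to zero, so they tend to zero almost surely. They dominate $\int u_n\,d\mu$, which completes the proof. ∎

Let $p_j^t=\Pr\{\Theta=j\}$, and let $f_j^t=g_j^t/p_j^t$ be the density of an observation labelled $j$. Suppose that $N_j$ of the first $n$ observations carry this label, and let $\hat f_j^t$ be a density estimate computed from them (zero if $N_j=0$). A *D-procedure* is rule (3) with

$$\hat g_j^t=(N_j/n)\,\hat f_j^t .$$

Labels with $p_j^t=0$ are ignored below, since for them $\hat g_j^t=g_j^t=0$ almost surely.

Let $\varphi_m$ be the estimate computed from the first $m$ terms of an independent sequence with common density $\varphi$. The estimate is *pointwise consistent* for $\varphi$ if $\varphi_m(x)\to\varphi(x)$ at almost every $x$. It is *$L_2$ consistent* for $\varphi$ if $\|\varphi_m-\varphi\|\to0$; Greblicki$^{(8)}$ calls this integrated uniform consistency. The next statement contains his Theorems 3 and 6.

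**Theorem 2**

Suppose that, for each $j$, the density estimate is pointwise consistent or $L_2$ consistent for $f_j^t$. Then all D-procedures built on it are Bayes risk consistent.

*Proof.* By the strong law of large numbers, for almost every sequence of labels $N_j/n$ tends to $p_j^t$ for all $j$. Condition on such a sequence. The observations remain independent, those labelled $j$ have density $f_j^t$, and the sizes $N_j$ are now nonrandom and tend to infinity. Thus $\hat f_j^t$ converges to $f_j^t$ in the assumed sense under the conditional law. Since $N_j/n\le1$,

$$|\hat g_j^t-g_j^t|\le|N_j/n-p_j^t|\,f_j^t+|\hat f_j^t-f_j^t|. \tag{8}$$

Put the first term into $a_n$. Put the second into $a_n$ if the estimate is pointwise consistent, and into $b_n$ otherwise. Theorem 1 gives $R(\psi_n)\to R_0$ under the conditional law.

Now average over the labels. In the strong case, the event of convergence has conditional probability one, hence probability one. In the weak case, for each $\varepsilon>0$ the conditional probabilities of $R(\psi_n)-R_0>\varepsilon$ are bounded and tend to zero, so their means tend to zero. ∎

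Square integrability of the class densities has not been used, and different labels may be served by estimates of different kinds.

## 4. CONSISTENCY OF PROCEDURES BASED ON REGRESSION ESTIMATES

Where $f(x)>0$, the regression of the indicator of label $j$ is

$$r_j^t(x)=\Pr\{\Theta=j\mid X=x\}=g_j^t(x)/f(x).$$

Given estimates $\hat r_j^t$, an *R-procedure* chooses, at almost every $x$, a class $i$ maximizing $\sum_jq_{ij}\hat r_j^t(x)$. When the estimates are ratios $\hat g_j^t/\hat f$, Greblicki$^{(8)}$ drops the common denominator and defines the procedure by (3). We call this the numerator form. His Theorems 8 and 9 are the two parts of the following statement.

**Theorem 3**

(a) If $\hat r_j^t(x)\to r_j^t(x)$ for all $j$ and almost every $x$ with $f(x)>0$, then all R-procedures are Bayes risk consistent.

(b) Let $\hat g_i=\sum_jq_{ij}\hat g_j^t$. If $\|\hat g_i-g_i\|\to0$ for all $i$, then all R-procedures in numerator form are Bayes risk consistent.

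*Proof.* (a) A maximizing class remains so when all scores are multiplied by $f(x)\ge0$. Hence (3) holds with $\hat g_j^t=f\hat r_j^t$. The error $|\hat g_j^t-g_j^t|$ equals $f|\hat r_j^t-r_j^t|$ where $f>0$ and vanishes elsewhere. Apply Theorem 1 with $b_n=0$.

(b) We have $\hat g_j^t-g_j^t=\sum_ip_{ji}(\hat g_i-g_i)$, and the columns of $P$ are probability vectors. Therefore

$$\sum_j|\hat g_j^t-g_j^t|\le\sum_i|\hat g_i-g_i|. \tag{9}$$

Apply Theorem 1 with $a_n=0$. ∎

This completes the proof of the main result. Greblicki's intermediate statements also follow from Theorem 1. His Theorems 2 and 5 assume the convergence of $\hat f_j^t$ as $n\to\infty$, so (8) applies without conditioning. His Theorem 7 follows from (9) with $\hat g_i=f\hat r_i$, where $\hat r_i=\sum_jq_{ij}\hat r_j^t$. In his Theorems 1 and 4 one has $\hat g_i=\hat p_i\hat f_i$ with both factors convergent. There (9) is combined with

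$$|\hat g_i-g_i|\le|\hat p_i-p_i|\,f_i+|\hat p_i|\,|\hat f_i-f_i|,$$

whose terms are assigned to $a_n$ and $b_n$ as in (8).

## 5. EXAMPLES OF PROCEDURES

Three standard estimates satisfy the weak form of the hypothesis of Theorem 2. The results quoted here serve only as illustrations.

Let $K$ be a bounded probability density with $|x|^dK(x)\to0$ as $|x|\to\infty$, and let $h_m\to0$ and $mh_m^d\to\infty$. The kernel estimate

$$\varphi_m(x)=\frac1{mh_m^d}\sum_{l=1}^mK\Big(\frac{x-Y_l}{h_m}\Big),$$

computed from a sample $Y_1,\dots,Y_m$, is weakly consistent at continuity points of $\varphi$; see Parzen$^{(10)}$ and Cacoullos.$^{(1)}$ The resulting D-procedure is thus weakly consistent when the class densities are almost everywhere continuous.

The same conclusion holds for the estimate $k_m/(mV_m(x))$, where $V_m(x)$ is the volume of the smallest closed ball centered at $x$ containing $k_m$ sample points, $k_m\to\infty$ and $k_m/m\to0$. Loftsgaarden and Quesenberry$^{(9)}$ proved weak consistency at points where $\varphi$ is continuous and positive. At a continuity point with $\varphi(x)=0$, the ball of volume $k_m/(m\varepsilon)$ contains $o(k_m)$ points on average, so Markov's inequality gives consistency there too. This estimate decays like $|x|^{-d}$ and is not integrable, but the right side of (6), with $b_n=0$, still tends to zero.

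Finally, let $\{e_l\}$ be a uniformly bounded orthonormal basis of $L_2(\mu)$. Čencov's$^{(2)}$ estimate is

$$\varphi_m(x)=\frac1m\sum_{l\le s_m}\sum_{k=1}^m e_l(Y_k)e_l(x).$$

It is weakly $L_2$ consistent for square integrable $\varphi$ if $s_m\to\infty$ and $s_m/m\to0$; see Schwartz.$^{(12)}$ Theorem 2 therefore applies to square integrable class densities, although the estimate may take negative values.

## 6. SOME EXTENSIONS

Theorems 1, 2 and 3(a) hold for any matrix $Q$ satisfying (2), since their proofs use no other relation between $Q$ and $P$. This yields both generalizations indicated by Greblicki.$^{(8)}$

First let $p_{ii}=\alpha>1/M$ and $p_{ij}=\beta=(1-\alpha)/(M-1)$ for $i\ne j$. Then $g_j^t=\beta f+(\alpha-\beta)g_j$ with $\alpha>\beta$, so (2) holds for $Q=(\alpha-\beta)^{-1}I$. Rule (3) simply maximizes $\hat g_i^t$, and $\alpha$ need not be known.

Next let several teachers supply independent learning sequences, and let $j$ run over all pairs consisting of a teacher and a label. If their matrices, stacked one above another, have rank $M$, then any left inverse of the stacked matrix satisfies (2).

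The proofs also remain valid for any $\sigma$-finite measure $\mu$. The $L_2$ norm may be replaced by the $L_s$ norm, $1\le s<\infty$, on using $b_n\le\tau+b_n^s/\tau^{s-1}$ in the derivation of (6).

## 7. CONCLUSIONS

The excess loss at a point is at most the density of the observations, and at most a constant times the estimation error. These two bounds give (6), from which all cases of Greblicki's theorem follow by one limit argument. There is no need to reconstruct the true class densities, to prove $L_1$ convergence, to partition the space, or to study estimates based on samples of random size.

## SUMMARY

Weak and strong Bayes risk consistency of learning with a probabilistic teacher is given a short, self-contained proof. Pointwise and square integral errors enter a single risk inequality, and random sample sizes are removed by conditioning on the labels. Procedures based on density estimates and on regression estimates are both covered, with no assumption added to those of the original theorem.
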